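# The Price of Outliers in Rank Independence Screening for High-dimensional Survival Data

Claude

*Autonomous unpublished manuscript*

## Summary

Rank screening is recommended for survival data because it tolerates outliers in the covariates. We ask how many additional subjects those outliers cost. Suppose that $s$ of $p$ covariates are active, that the active ones are independent, and that each recorded value is wrong with probability at most $\delta$. In additive transformation models, the minimax sample size for screening is of order $s(1+\delta s)\log p$. An isotonic rank statistic attains this order without knowing $\delta$ or $s$, and without tail or minimum signal conditions. Censored Kendall's $\tau$ requires order $s^2\log p$. This is minimax over all monotone transformation models when $\delta$ is fixed, but it does not improve on clean data. For bounded effects we also find the screening boundary for every covariate distribution. In that setting, once a fixed fraction of the values may be contaminated, the usual lower bound on Kendall's $\tau$ is necessary for every screening method.

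*Some key words:* Cellwise contamination; Isotonic regression; Kendall's $\tau$; Minimax rate; Sure screening property; Transformation model.

## 1. Introduction

In a study of breast cancer survival, Song et al. (2014) found outliers in 3488 of 4919 candidate genes. They proposed screening by a censored version of Kendall's $\tau$. In their simulations with normal covariates, replacing a tenth of the values by noise had little effect on the method. This raises the question of whether outliers are always so cheap, and whether Kendall's $\tau$ pays the lowest possible price for them.

The theory that grew out of Fan & Lv (2008) does not address this question, because it assumes that the marginal utility of each active covariate is large enough. In Song et al. (2014) the assumption is their Condition B. They derive it, as do Li et al. (2012) for uncensored data, from shape conditions and a minimum effect size. Recent model-free methods also assume a minimum signal (Chen et al., 2026; Cheng et al., 2026).

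Optimal sample sizes are known under stronger distributional assumptions. Order $s\log p$ suffices in Gaussian single-index models (Neykov et al., 2016). It also suffices for decision stumps in monotone additive regression with sub-Gaussian components (Banihashem et al., 2023; see also Klusowski & Tian, 2021). Gamarnik & Gaudio (2019) treat general monotone regression, with bounds that depend on the individual signals. All these results concern correctly recorded covariates. Loh & Wainwright (2012) allow corrupted covariates in sub-Gaussian linear regression, when the corruption mechanism is known or estimable. Contamination of individual cells was formalized by Alqallaf et al. (2009). To our knowledge, its minimax cost for screening has not been determined.

In this paper we determine that cost for independent active covariates. First, we bound the predictive information lost by screening, with no condition on the covariate distributions, their effect sizes or the values taken by the outliers. Second, we prove a matching lower bound for all procedures, including joint ones that know the model. Outliers multiply the worst-case sample size by $1+\delta s$, so they begin to matter at the rate $\delta=1/s$. Third, for bounded effects, we find the cost separately for each covariate distribution. Kendall's $\tau$ is rate-optimal at a fixed contamination rate, and an isotonic rank statistic is rate-optimal at all rates simultaneously.

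## 2. Rank Screening with Contaminated Covariates

Let $T$ be the event time, with distribution function $F$, and let $X=(X_{(1)},\ldots,X_{(p)})'$ be the true covariates. The censoring time $C$ is independent of $(X,T)$, and $S(t)=\mathrm{pr}(C\ge t)$ is arbitrary. Put $V=\min(T,C)$ and $\Delta=I(T\le C)$. We observe $n$ independent copies $(\tilde X_i,V_i,\Delta_i)$ of $(\tilde X,V,\Delta)$, where $\tilde X$ is the recorded version of $X$. Throughout, $n\ge2$, $p\ge3$ and
$$r_n=\{\log(np)/n\}^{1/2}.$$

Subjects $i$ and $j$ are compared by $a_{ij}=\Delta_jI(V_j<V_i)-\Delta_iI(V_i<V_j)$. The censored Kendall statistic (Brown et al., 1974) is
$$\hat\tau_k=\binom n2^{-1}\sum_{i<j}a_{ij}\,\mathrm{sgn}(\tilde X_{ki}-\tilde X_{kj}).$$
Write $\tau_k$ for its mean, and $\tau_k^0$ for its mean when $\tilde X=X$. Dividing $a_{ij}$ by the squared Kaplan–Meier estimate of $S\{\min(V_i,V_j)\}$ gives a symmetrized and recentred form of the statistic of Song et al. (2014). We treat that version after Theorem 1. Xu et al. (2020) also use Gehan-type comparisons for screening.

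Our second utility regresses the scores $\hat\psi_i=n^{-1}\sum_ja_{ij}$ of Gehan (1965) monotonically on each covariate:
$$\hat\eta_k^2=\max_{f\ \mathrm{monotone}}\ \frac1n\sum_{i=1}^n\{2\hat\psi_if(\tilde X_{ki})-f^2(\tilde X_{ki})\}.$$
Thus $\hat\eta_k$ is the root mean square of the better of the increasing and decreasing least squares fits. It depends only on ranks and censoring indicators, and it is computed by pooling adjacent violators. For uncensored data, such statistics were studied by Chacko (1963) and Cao & Bickel (2020). The population version is
$$\eta_k^2=\sup_fE\{2\psi_1f(\tilde X_{k1})-f^2(\tilde X_{k1})\},\qquad \psi_1=E(a_{12}\mid V_1,\Delta_1),$$
where the supremum is over bounded monotone $f$. The selected sets are
$$\hat{\mathcal M}_\tau=\{k:|\hat\tau_k|>3r_n\},\qquad\hat{\mathcal M}_\eta=\{k:\hat\eta_k>6r_n\}.$$

Let $\mathcal M_\star$ index the $s$ covariates on which $\mathrm{pr}(T>t\mid X)$ depends. Without a minimum signal condition, no small selected set can be guaranteed to contain $\mathcal M_\star$. We therefore judge a set $\mathcal A$ by how much its omissions change the conditional survival curve:
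$$L(\mathcal A)=E\int\big|\mathrm{pr}(T>t\mid X)-\mathrm{pr}(T>t\mid X_{\mathcal A\cap\mathcal M_\star})\big|\,S^2(t)\,dF(t).$$
The weight $S^2$ discounts times at which pairs of subjects are seldom under observation. It equals one when there is no censoring. Sure screening implies $L=0$.

## 3. Screening Property without a Minimum Signal

We use the following conditions.

**A.** The event time satisfies $H(T)=m(X_{\mathcal M_\star})+\varepsilon$, where $H$ is strictly increasing and $m$ is monotone in each argument. The error $\varepsilon$ is independent of $X$ and has a continuous distribution function. The active covariates are mutually independent.

**B.** Given $X_{(k)}$, the recorded value $\tilde X_{(k)}$ is independent of $(X,T,C)$, and
$$\mathrm{pr}(\tilde X_{(k)}\ne X_{(k)}\mid X_{(k)})\le\delta\le1/4.$$

**C.** The index is additive: $m(X_{\mathcal M_\star})=\sum_{k\in\mathcal M_\star}m_k(X_{(k)})$, with each $m_k$ monotone.

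Apart from independence of the active covariates, Condition A is model (2) of Song et al. (2014). Condition B covers the random replacement used in their simulations, as well as additive gross errors and sign errors. Condition C includes the proportional hazards, proportional odds and accelerated failure time models.

**Proposition 1.** *Under Conditions A and B, every set $\mathcal A$ satisfies*
$$L(\mathcal A)\le\sum_{k\in\mathcal M_\star\setminus\mathcal A}|\tau_k^0|\le8\sum_{k\in\mathcal M_\star\setminus\mathcal A}|\tau_k|.$$

**Theorem 1.** *Under Conditions A and B, with probability at least $1-2/n$, the set $\hat{\mathcal M}_\tau$ contains no covariate that is independent of $T$, and*
$$L(\hat{\mathcal M}_\tau)\le48\,s\,r_n.$$

The proof of Proposition 1 works for any nonincreasing weight with values in $[0,1]$ in place of $S^2$. Suppose that $\mathrm{pr}(C>\nu)=0<\mathrm{pr}(V\ge\nu)$ for some $\nu$. Inverse probability weighting then corresponds to the weight $I(t\le\nu)$. The Kaplan–Meier estimator is uniformly within $O(r_n)$ of $S$ on $[0,\nu]$, with probability $1-O(1/n)$ (Bitouzé et al., 1999). Hence Theorem 1 also holds for the weighted statistic, with the threshold and constants depending on $\mathrm{pr}(V\ge\nu)$.

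For additive models, the sum in Proposition 1 can be replaced by a Euclidean norm if $\eta_k$ is used in place of $\tau_k$.

**Proposition 2.** *Under Conditions A–C, every set $\mathcal A$ satisfies*
$$L(\mathcal A)\le21(1+\delta s)^{1/2}\Big(\sum_{k\in\mathcal M_\star\setminus\mathcal A}\eta_k^2\Big)^{1/2}.$$

**Theorem 2.** *There is an absolute constant $c_1$ with the following property. Under Conditions A–C, with probability at least $1-3/n$, the set $\hat{\mathcal M}_\eta$ contains no covariate that is independent of $T$, and*
$$L(\hat{\mathcal M}_\eta)\le c_1\{s(1+\delta s)\}^{1/2}r_n.\tag{1}$$
*If the effects $m_k(X_{(k)})$ are identically distributed and $L(\emptyset)$ exceeds the right-hand side of (1), then $\mathcal M_\star\subset\hat{\mathcal M}_\eta$ on the same event.*

The loss bounds place no restriction on the inactive covariates. If these are independent of the active ones, both selected sets have at most $s$ elements on the stated events.

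## 4. Optimality of the selected sets

A screening rule is any possibly randomized function $\hat{\mathcal M}$ of the data. It is allowed to keep $d\ge s$ covariates. In this section and the next we assume that
$$\lambda=\log\{p/(8d)\}\ge6.$$

**Theorem 3.** *There is an absolute constant $c_2>0$ with the following property. For every screening rule and every $\delta\in[0,1/4]$, there is a distribution satisfying Conditions A–C under which, with probability at least $1/2$, either $|\hat{\mathcal M}|>d$ or*
$$L(\hat{\mathcal M})\ge c_2\min\big[1,\{s(1+\delta s)\lambda/n\}^{1/2}\big].$$
*The distribution can be taken to be an uncensored linear proportional odds model, with independent and identically distributed covariates and independent replacement outliers. The rule may know everything except $\mathcal M_\star$.*

When comparing rates we take $\lambda$ to be of the same order as $\log(np)$, which holds, for example, if $p\ge n$ and $d\le p^{0.9}$. Theorems 2 and 3 then show that the minimax sample size for a small loss $\ell$ in additive models is of order
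$$s(1+\delta s)\,\ell^{-2}\log p.$$
In the least favourable model, each effect is carried by a fraction of order $1/s$ of the subjects. Once $\delta$ exceeds $1/s$, outliers that imitate these subjects outnumber them.

For fixed $\delta>0$, Theorems 1 and 3 also match. Kendall screening is then minimax rate-optimal over the whole class in Condition A. In particular, arbitrary monotone interactions do not change the order of the sample size. The next result shows that Kendall screening can need the same order on clean data.

**Proposition 3.** *Suppose that there is no censoring or contamination. Let the covariates be independent standard symmetric stable variables of fixed index $\alpha<1$, and let*
$$H(T)=s^{-1/\alpha}\sum_{k\in\mathcal M_\star}X_{(k)}+\varepsilon,$$
*with $\varepsilon$ standard logistic. Let $n$, $s$ and $p/d$ tend to infinity with $n=o(s^2\lambda)$. Then the $d$ covariates with the largest $|\hat\tau_k|$ include only $o_p(s)$ active ones, and their loss converges in probability to the constant $L(\emptyset)>0$.*

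In this model, Theorem 2 gives $\hat{\mathcal M}_\eta=\mathcal M_\star$ with high probability once $n$ exceeds a multiple of $s\log(np)$.

## 5. Application to transformation models with bounded effects

Theorem 3 concerns the worst covariate distribution. To treat each distribution separately, we add a regularity condition.

**D.** Each $m_k$ takes values in an interval of length one, and $\varepsilon$ has a density whose logarithm is Lipschitz with constant one.

The logistic and Laplace densities satisfy this condition. Let $f_Y$ be the density of $Y=H(T)$, and put $\kappa=E\{S^2(T)f_Y(Y)\}$. By the Cauchy–Schwarz and Chebyshev inequalities, $\mathrm{pr}(\Delta=1)\le(2a\kappa)^{1/2}+\mathrm{var}(Y)/a^2$ for every $a>0$. Hence $\kappa$ is bounded away from zero if $\mathrm{var}(Y)=O(1)$ and the censoring proportion is bounded away from one.

For $k\in\mathcal M_\star$, let $Z_k=m_k(X_{(k)})-Em_k(X_{(k)})$. Define $b_k>0$ and $\Psi_k$ by
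$$E(|Z_k|-b_k)_+=\delta b_k,\qquad\Psi_k^2=E\{|Z_k|\min(|Z_k|,b_k)\},\tag{2}$$
with $b_k=1$ if $\delta=0$. This truncation, and the least favourable outlier distribution built from it, follow the pattern of Huber (1964). From (2),
$$\Psi_k^2=E\min(Z_k^2,b_k^2)+\delta b_k^2,\qquad E|Z_k|=E\min(|Z_k|,b_k)+\delta b_k.\tag{3}$$
The Cauchy–Schwarz inequality and the bound $\delta b_k\le E|Z_k|$ then give
$$(E|Z_k|)^2/(1+\delta)\le\Psi_k^2\le\min\{EZ_k^2,\ (E|Z_k|)^2/\delta\}.\tag{4}$$

**Theorem 4.** *Suppose that Conditions A–D hold.*

*(i) With probability at least $1-3/n$, the set $\hat{\mathcal M}_\eta$ contains every active $k$ with $\kappa\Psi_k\ge210\,r_n$.*

*(ii) Suppose that $n\Psi_k^2\le\lambda/300$, and let the inactive covariates be independent copies of $X_{(k)}$. There is a replacement outlier distribution under which every screening rule, for some position of this covariate among its copies, misses it or keeps more than $d$ covariates with probability at least $1/2$.*

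*(iii) For every active $k$,*
$$|\tau_k^0|\ge\kappa E|Z_k|/2\ge\kappa\delta^{1/2}\Psi_k/2.$$
*With probability at least $1-2/n$, the set $\hat{\mathcal M}_\tau$ contains every active $k$ with $|\tau_k^0|>48\,r_n$.*

When $\kappa$ is bounded away from zero, the sample size needed to retain covariate $k$ is therefore of order $\Psi_k^{-2}\log p$. By (ii) and (iii), no rule can guarantee to retain it if $n(\tau_k^0)^2\le\delta\kappa^2\lambda/1200$. For fixed $\delta>0$, a Kendall correlation of order at least $(n^{-1}\log p)^{1/2}$ is thus both necessary and sufficient. A condition of the kind assumed by Song et al. (2014) is then required by every method.

Table 1 evaluates (2) for three designs in which the index has variance of order one. The first row shows that outliers cost only a constant factor for light-tailed linear effects.

**Table 1.** *Order of $n/\log p$ for screening $s$ equal effects.*

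| Effect $m_k(X)$ | Optimal, $\Psi_k^{-2}$ | Sufficient for Kendall screening, $(E\lvert Z_k\rvert)^{-2}$ |
|---|---|---|
| $s^{-1/2}X$, with $X$ uniform on $(0,1)$ | $s$ | $s$ |
| $s^{-1/\alpha}X$ clipped at $\pm1/2$, with $X$ symmetric Pareto of index $\alpha\in(1,2)$ | $s(1+\delta s)^{2/\alpha-1}$ | $s^{2/\alpha}$ |
| $I(X>x_0)$, with $\mathrm{pr}(X>x_0)=1/(2s)$ | $s(1+\delta s)$ | $s^2$ |

## 6. Discussion

The main restriction is independence of the active covariates. Some restriction is needed, since dependence can cancel marginal signals, but weaker conditions may suffice. Outliers that depend on the outcome, and censoring that depends on the covariates, are not covered. For non-additive monotone models we have found the minimax rate only when $\delta$ is bounded away from zero.

Our results concern rates. The constants are conservative, the dependence on the censoring distribution has not been optimized, and we report no numerical study.

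## Appendix

### Proof of the screening properties

After changing signs, we may assume that $m$ is nondecreasing in each argument. Put
$$K(t,t')=S^2\{\min(t,t')\}\,\mathrm{sgn}(t-t'),\qquad\phi(t)=EK(t,T).$$
The kernel $K$ is antisymmetric and nondecreasing in $t$. Since $F$ is continuous, $E(a_{12}\mid T_1,T_2)=K(T_1,T_2)$ and $E(\psi_1\mid X_1,T_1)=\phi(T_1)$ almost surely.

For active $k$, let $g_k(x)=E\{\phi(T)\mid X_{(k)}=x\}$. This function is nondecreasing and has mean zero. Expectations of $g_k$ and $f$ written without arguments refer to the true covariate $X_{(k)}$. For $\mathcal B\subset\mathcal M_\star$, let $T^{\mathcal B}$ be the event time obtained by redrawing the covariates in $\mathcal B$ independently, keeping $\varepsilon$ and the other covariates.

The first lemma is the main step. For sums of random signs, inequalities of this kind go back to Gotsman & Linial (1994). Blais et al. (2010) used a reduction from general product distributions to random signs. Our application needs test functions that are uniformly bounded as well as square summable.

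**Lemma 1.** *Let $Z_1,\ldots,Z_r$ be independent real random variables with sum $U$, and let $U'$ be an independent copy of $U$. There are nondecreasing functions $f_k:\mathbb R\to[-1,1]$ with $\sum_kEf_k^2(Z_k)\le1/2$ such that, for every bounded nondecreasing $g$,*
$$E|g(U)-g(U')|\le14\sum_kE\{g(U)f_k(Z_k)\}.$$
*If the $Z_k$ are identically distributed, the $f_k$ are equal.*

**Lemma 2.** *Under Conditions A and B, for $\mathcal B=\mathcal M_\star\setminus\mathcal A$ and $k\in\mathcal M_\star$,*
$$L(\mathcal A)\le E|\phi(T)-\phi(T^{\mathcal B})|/2,\tag{A1}$$
$$E|g_k|\le\tau_k^0\le8\tau_k.\tag{A2}$$
*Moreover, every nondecreasing $f$ with $|f|\le b$ satisfies*
$$E(g_kf)\le3\eta_k(Ef^2+\delta b^2)^{1/2}.\tag{A3}$$

**Lemma 3.** *Under Condition B, with probability at least $1-3/n$, the set $\hat{\mathcal M}_\eta$ contains every $k$ with $\eta_k\ge35r_n$, and no $k$ for which $X_{(k)}$ is independent of $T$.*

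*Proof of Lemma 1.* Let $Z_k'$ be independent copies of the $Z_k$, with sum $U'$. Put $D_k=Z_k-Z_k'$, $D=U-U'$ and $\Gamma=g(U)-g(U')$.

If $\sum_k\mathrm{pr}(D_k\ne0)\le1$, let $h(x)=I(x>0)$. Otherwise let $h(x)=\min(x/a,1)$, where $a>0$ is chosen by continuity so that $\sum_kEh^2(|D_k|)=1$. In both cases $h$ is concave and nondecreasing on $[0,\infty)$, with $h(0)=0$. Define
$$f_k(z)=E\{\mathrm{sgn}(z-Z_k')\,h(|z-Z_k'|)\}.$$
These functions are nondecreasing and bounded by one. The variable $f_k(Z_k)-f_k(Z_k')$ is the orthogonal projection of $\mathrm{sgn}(D_k)h(|D_k|)$ on the additive functions of $(Z_k,Z_k')$. Hence $2Ef_k^2(Z_k)\le Eh^2(|D_k|)$, and so $\sum_kEf_k^2(Z_k)\le1/2$. Exchanging the two samples gives
$$\sum_kE\{g(U)f_k(Z_k)\}=\frac12E\Big\{\Gamma\sum_k\mathrm{sgn}(D_k)h(|D_k|)\Big\}.\tag{A4}$$

Let $E_\sigma$ denote expectation given the unordered pairs $\{Z_k,Z_k'\}$. Conditionally, $D_k=\sigma_kx_k$ with fixed $x_k\ge0$ and independent random signs $\sigma_k$. Since $U+U'$ is fixed, $\Gamma$ is an odd nondecreasing function of $D$. It follows that $w_k=E_\sigma(\sigma_k\Gamma)\ge0$ and $\sum_kw_kx_k=E_\sigma|\Gamma D|$.

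Suppose that $E_\sigma|\Gamma|>0$, and put $\mu=E_\sigma|\Gamma D|/E_\sigma|\Gamma|$. Because $|\Gamma|$ is nondecreasing in $|D|$, we have $\mu\ge E_\sigma|D|\ge\max_kx_k$. Using first that $h(x)/x$ is nonincreasing, and then Jensen's inequality,
$$\sum_kw_kh(x_k)\ge\frac{h(\mu)}{\mu}\sum_kw_kx_k=h(\mu)E_\sigma|\Gamma|\ge E_\sigma\{|\Gamma|h(|D|)\}.$$
The resulting inequality is trivial if $E_\sigma|\Gamma|=0$. Thus (A4) is at least $E\{|\Gamma|h(|D|)\}/2$. This proves the lemma when $h(x)=I(x>0)$, since $\Gamma\ne0$ implies $D\ne0$.

In the other case it suffices to show that
$$E\{|\Gamma|h(|D|)\}\ge\tfrac12E|\Gamma|\,Eh(|D|),\qquad Eh(|D|)\ge\tfrac27.\tag{A5}$$
Up to a constant, $g$ is a nonnegative mixture of indicators of upper half-lines. Both sides of the first inequality are linear under such mixing, so let $g$ be the indicator of a half-line $J$ with endpoint $c$ and $0<\mathrm{pr}(U\in J)<1$. Given $U\in J$ and $U'\notin J$, we have $|D|\ge\max(|U-c|,|U'-c|)$. The conditional mean of $h(|D|)$ is therefore at least
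$$\max\big[E\{h(|U-c|)\mid U\in J\},\ E\{h(|U-c|)\mid U\notin J\}\big]\ge Eh(|U-c|)\ge\tfrac12Eh(|D|),$$
where the last step uses subadditivity of $h$. This is the first inequality.

For the second, put $v^2=\sum_kx_k^2$. If $v>0$, then $h(|D|)\ge h(v)\min(|D|/v,1)$. We have $\min(y,1)\ge y-y^2/4$, and $E_\sigma|D|\ge2^{-1/2}v$ by the inequality of Szarek (1976). Hence $E_\sigma h(|D|)\ge(2^{-1/2}-1/4)h(v)$. Also
$$h(v)\ge h^2(v)\ge1-\prod_k\{1-h^2(x_k)\},$$
and by independence the right-hand side has mean at least $1-e^{-1}$. Since $(2^{-1/2}-1/4)(1-e^{-1})>2/7$, (A5) follows. ∎

*Proof of Lemma 2.* Let $G(t)=\int_0^tS^2dF$, so that $\phi=G-S^2(1-F)$. Since $S$ is nonincreasing, $S^2(1-F)$ decreases over any interval by at least the increase of $G$. Therefore
$$\phi(t)-\phi(t')\ge2\{G(t)-G(t')\}\qquad(t\ge t').\tag{A6}$$
By independence, $\mathrm{pr}(T>t\mid X_{\mathcal A\cap\mathcal M_\star})=\mathrm{pr}(T^{\mathcal B}>t\mid X)$. Jensen's inequality gives
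$$L(\mathcal A)\le E\int|I(T>t)-I(T^{\mathcal B}>t)|\,dG(t)=E|G(T)-G(T^{\mathcal B})|,$$
and (A1) follows from (A6).

Next let $K_k(x,x')=E\{K(T_1,T_2)\mid X_{k1}=x,X_{k2}=x'\}$. This kernel is antisymmetric and nondecreasing in $x$, so it is nonnegative for $x>x'$ and zero for $x=x'$. Hence $\tau_k^0=E|K_k(X_{k1},X_{k2})|\ge E|g_k|$. Given true values $x>x'$, the variable $\mathrm{sgn}(\tilde X_{k1}-\tilde X_{k2})$ is independent of $a_{12}$ and has mean at least $2(1-\delta)^2-1\ge1/8$. This proves (A2).

By Condition B, the distribution of $\tilde X_{(k)}$ given $X_{(k)}=x$ is a mixture of the point mass at $x$, with weight $1-\delta$, and some other distribution. Optimizing over scalar multiples of $f$ in the definition of $\eta_k$ gives the second inequality in
$$(1-\delta)E(g_kf)-\delta bE|g_k|\le E\{\psi_1f(\tilde X_{k1})\}\le\eta_k\{Ef^2(\tilde X_{k1})\}^{1/2}.$$
Taking $f=\mathrm{sgn}(g_k)$ shows that $E|g_k|\le\eta_k/(1-2\delta)\le2\eta_k$. For general $f$, we have $Ef^2(\tilde X_{k1})\le Ef^2+\delta b^2$ and $2\delta b\le\delta^{1/2}b$. Hence $(1-\delta)E(g_kf)\le2\eta_k(Ef^2+\delta b^2)^{1/2}$, which implies (A3). ∎

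*Proof of Lemma 3.* Let $\bar\eta_k$ be $\hat\eta_k$ with $\psi_i$ in place of $\hat\psi_i$. Each statistic is $n^{-1/2}$ times the larger of the norms of the projections of a score vector on two convex cones. Projections are contractions, so $|\hat\eta_k-\bar\eta_k|\le\max_i|\hat\psi_i-\psi_i|$.

The scores $\hat\psi_i$ are formed from the empirical distribution of $V$ and the empirical subdistribution of the uncensored times. Each has uniform error exceeding $t$ with probability at most $2\exp(-2nt^2)$ (Massart, 1990). Thus $\max_k|\hat\eta_k-\bar\eta_k|\le2r_n$, except with probability at most $4(np)^{-2}\le1/n$.

Suppose that $X_{(k)}$ is independent of $T$, and condition on its recorded values. The $\psi_i$ remain independent, with mean zero and values in $[-1,1]$. Such a variable is a conditional expectation of a random sign, and hence of $(\pi/2)^{1/2}$ times a standard normal variable.

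Let $\Pi$ be the projection on either cone, and let $N$ be a standard normal vector. The map $z\mapsto\|\Pi z\|$ is convex and 1-Lipschitz. Without ties, $E\|\Pi N\|^2=\sum_{i\le n}1/i\le\log(np)$ (Amelunxen et al., 2014), and ties only shrink the cone. Jensen's inequality and Gaussian concentration give, for $u>0$,
$$E\exp\{u(2/\pi)^{1/2}\|\Pi\psi\|\}\le E\exp(u\|\Pi N\|)\le\exp[u\{\log(np)\}^{1/2}+u^2/2].$$
Consequently $\bar\eta_k\le(\pi/2)^{1/2}(1+2^{1/2})r_n<4r_n$, except with probability at most $2/(np)$.

Now suppose that $\eta_k\ge35r_n$. Choose a monotone $f$ for which $\xi=2\psi_1f(\tilde X_{k1})-f^2(\tilde X_{k1})$ has mean at least $\eta_k^2/2$. Clipping $f$ at $\pm1$ cannot decrease $\xi$, so assume that $|f|\le1$. Since $E\xi\ge0$, we have $Ef^2(\tilde X_{k1})\le2E\{\psi_1f(\tilde X_{k1})\}$, and hence $Ef^2(\tilde X_{k1})\le4\eta_k^2$. Thus $-3\le\xi\le1$ and $E\xi^2\le36\eta_k^2$.

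By Bernstein's inequality, the sample mean of $\xi$ is below $\eta_k^2/4$ with probability at most $\exp(-n\eta_k^2/1200)\le1/(np)$. Otherwise $\bar\eta_k\ge\eta_k/2>8r_n$. A union bound over $k$ completes the proof. ∎

*Proof of Proposition 1.* Redraw the covariates in $\mathcal B=\mathcal M_\star\setminus\mathcal A$ one at a time. Every intermediate vector has the original distribution, so
$$E|\phi(T)-\phi(T^{\mathcal B})|\le\sum_{k\in\mathcal B}E|\phi(T)-\phi(T^{\{k\}})|.$$
Given the old and new values $X_{(k)}$ and $X_{(k)}'$, the $k$th difference does not change sign. Its absolute mean therefore equals $E|g_k(X_{(k)})-g_k(X_{(k)}')|$, which is at most $2E|g_k|$. Now apply (A1) and (A2). ∎

*Proof of Theorem 1.* The statistic $\hat\tau_k$ is a U-statistic of order two with kernel in $[-1,1]$. By Hoeffding (1963),
$$\mathrm{pr}(|\hat\tau_k-\tau_k|>t)\le2\exp(-\lfloor n/2\rfloor t^2/2).$$
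Hence $\max_k|\hat\tau_k-\tau_k|\le3r_n$ with probability at least $1-2/n$. On this event no covariate with $\tau_k=0$ is selected, and every omitted covariate has $|\tau_k|\le6r_n$. Proposition 1 gives the result. ∎

*Proof of Proposition 2.* Apply Lemma 1 to the variables $m_k(X_{(k)})$ with $k\in\mathcal B=\mathcal M_\star\setminus\mathcal A$, and to $g(u)=E\{\phi(T)\mid U=u\}$. By additivity, $\phi(T)-\phi(T^{\mathcal B})$ does not change sign given $(U,U')$. Its absolute mean is therefore $E|g(U)-g(U')|$. Writing $\bar f_k=f_k\circ m_k$, we obtain from (A1) and (A3) that
$$L(\mathcal A)\le7\sum_{k\in\mathcal B}E(g_k\bar f_k)\le21\sum_{k\in\mathcal B}\eta_k(E\bar f_k^2+\delta)^{1/2}.\tag{A7}$$
Since $\sum_{k\in\mathcal B}(E\bar f_k^2+\delta)\le1+\delta s$, the Cauchy–Schwarz inequality gives the result. ∎

*Proof of Theorem 2.* Lemma 3 and Proposition 2 give (1) with $c_1=735$. If the effects are identically distributed, take $\mathcal A=\emptyset$ in (A7). The terms $E(g_k\bar f_k)$ are then equal, and $E\bar f_k^2\le1/s$. By (A3), $L(\emptyset)\le21\{s(1+\delta s)\}^{1/2}\eta_k$ for every active $k$. Under the stated condition $\eta_k>35r_n$, so Lemma 3 applies. ∎

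### Proof of the lower bounds and of Theorem 4

**Lemma 4.** *Assume Conditions A, C and D. Let at least $p/2$ candidate covariates be independent with a common distribution $Q$, and independent of the other covariates. Let the active candidates form a uniformly random subset $\mathcal M_0$ of size $s_0\ge1$. Suppose that they have a common effect function, whose value of $\Psi$ in (2) satisfies $n\Psi^2\le\lambda/300$. Then there is a replacement outlier distribution under which every screening rule satisfies*
$$\mathrm{pr}\big(|\hat{\mathcal M}|\le d,\ |\hat{\mathcal M}\cap\mathcal M_0|\ge s_0/2\big)\le1/2.$$

*Proof.* Let $z(x)$ be the common centred effect, and let $Z=z(X_{(k)})$ for an active candidate $k$. Independently with probability $\delta$, replace each candidate value by a draw from the distribution with $Q$-density $(|z|-b)_+/(\delta b)$. This is a probability density by (2). If $\delta=0$, nothing is replaced. A recorded value has $Q$-density
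$$q=1-\delta+(|z|/b-1)_+\ge(1-\delta)\max(1,|z|/b).$$

Let $f_z$ be the density of $z+\varepsilon$, and let $\bar f=Ef_Z$. Given $\tilde X_{(k)}=x$, the variable $Z+\varepsilon$ has density $\omega f_{z(x)}+(1-\omega)\bar f$, where $\omega=(1-\delta)/q(x)$. Condition D gives
$$|f_z-\bar f|\le(e-1)E|z-Z|\,f_z,\qquad f_z\le e\bar f.$$
Hence $\int(f_z-\bar f)^2/\bar f\le2e(e-1)^2\{z^2+(E|Z|)^2\}$.

Write $\mathcal I$ for mutual information. Bounding Kullback–Leibler divergence by chi-squared divergence and using (4),
$$\mathcal I(\tilde X_{(k)};Z+\varepsilon)\le2e(e-1)^2(1-\delta)\,E\left\{\frac{Z^2+(E|Z|)^2}{\max(1,|Z|/b)}\right\}\le2e(e-1)^2(1-\delta)(2+\delta)\Psi^2\le33\Psi^2.$$

Fix $\mathcal M_0$, and let $R$ consist of $T$, $C$ and the covariates that are not candidates. Neither the distribution of $R$ nor that of the recorded candidates depends on $\mathcal M_0$. The divergence of their joint distribution from the product of these two distributions is
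$$\mathcal I(\tilde X_{\mathcal M_0};R)=\sum_{k\in\mathcal M_0}\mathcal I\big\{\tilde X_{(k)};\,R,(\tilde X_{(j)})_{j\in\mathcal M_0,\,j<k}\big\}\le33s_0\Psi^2.$$
The equality is the chain rule for independent variables. The inequality is data processing: the second argument of the $k$th term is a function of $Z_k+\varepsilon$ and of variables independent of $(\tilde X_{(k)},Z_k+\varepsilon)$. The mutual information between $\mathcal M_0$ and the whole sample is therefore at most $33ns_0\Psi^2$.

If $\hat{\mathcal M}$ were independent of $\mathcal M_0$, the event in the lemma would have probability at most $2^{s_0}(2d/p)^{s_0/2}=\exp(-s_0\lambda/2)$. By Fano's inequality, its actual probability is at most
$$\frac{33ns_0\Psi^2+\log2}{s_0\lambda/2}\le0.22+\frac{\log2}{3}<\frac12.\qquad∎$$

*Proof of Theorem 3.* Let all covariates be independent Bernoulli variables with mean $1/(2s)$. Take $C=\infty$ and $\log T=\rho\sum_{k\in\mathcal M_\star}X_{(k)}+\varepsilon$, where $\varepsilon$ is standard logistic and
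$$\rho^2=\min\{1,\ s(1+\delta s)\lambda/(600n)\}.$$
By (4),
$$\Psi^2\le\rho^2\min\{1/(2s),\,1/(\delta s^2)\}\le2\rho^2/\{s(1+\delta s)\}\le\lambda/(300n).$$
Apply Lemma 4 with $s_0=s$. For some $\mathcal M_\star$, with probability at least $1/2$, the rule keeps more than $d$ covariates or omits more than $s/2$ active ones.

It remains to bound $L(\mathcal A)$ from below when $\mathcal A$ omits more than $s/2$ active covariates. All the active covariates vanish with probability at least $1/2$. An independent redraw of the omitted ones contains a one with probability at least $1-e^{-1/4}>1/5$. The distribution of $\log T$ dominates one half of the logistic distribution $F_\varepsilon$ as a measure. Therefore
$$L(\mathcal A)\ge\frac1{20}\int\{F_\varepsilon(y)-F_\varepsilon(y-\rho)\}\,dF_\varepsilon(y)\ge\frac{\rho}{20e}\int f_\varepsilon^2=\frac{\rho}{120e}.\qquad∎$$

*Proof of Proposition 3.* For active $k$, put $D_k=s^{-1/\alpha}(X_{k1}-X_{k2})$. The remainder $R_k=H(T_1)-H(T_2)-D_k$ is symmetric and independent of $D_k$, with density at most $1/4$. Since $\mathrm{pr}(|D_k|>u)=O(u^{-\alpha}/s)$ and $\alpha<1$,
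$$\tau_k=\mathrm{pr}(|R_k|<|D_k|)\le E\min(1,|D_k|)=O(1/s).$$
Choose $t\to\infty$ with $n^{1/2}/s=o(t)$ and $t^2=o\{\min(n,\lambda)\}$. Since $\mathrm{var}(\hat\tau_k)\le2/n$, only $o_p(s)$ active covariates have $n^{1/2}|\hat\tau_k|>t$.

For inactive $k$, independence of sequential ranks shows that $\binom n2\hat\tau_k$ is a sum of independent centred variables bounded by $n$. Its variance is $\sigma_n^2\sim n^3/9$. By Kolmogorov's converse exponential inequality (Stout, 1974, Theorem 5.2.2), such a sum exceeds $x\sigma_n$ with probability at least $\exp(-x^2)$, provided that $x$ is large enough and $xn/\sigma_n$ is small enough. Hence $\mathrm{pr}(n^{1/2}\hat\tau_k>t)\ge\exp(-3t^2)$ eventually.

Given the event times, the inactive statistics are independent and have this same distribution. The number with $n^{1/2}\hat\tau_k>t$ is thus binomial, with mean at least $(p-s)\exp(-3t^2)$. This mean is of larger order than $d$, which proves the first assertion.

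Finally, $U_{\mathcal A}=s^{-1/\alpha}\sum_{k\in\mathcal A\cap\mathcal M_\star}X_{(k)}$ is stable with scale $(|\mathcal A\cap\mathcal M_\star|/s)^{1/\alpha}$. With $U_{\mathcal A}'$ an independent copy,
$$|L(\mathcal A)-L(\emptyset)|\le E\min(1,|U_{\mathcal A}-U_{\mathcal A}'|),$$
which tends to zero with that scale. The full index is standard stable, so $L(\emptyset)$ is positive and does not depend on $s$. ∎

*Proof of Theorem 4.* Write $Y=Z_k+W$, and regard $S$ as a function on the scale of $Y$ and $g_k$ as a function of $Z_k$. By Condition D, $W$ has a density $f_W$ whose logarithm is 1-Lipschitz. Hence $f_W(y-u)\ge e^{-1}f_Y(y)$ for every $u$ in the convex hull of the support of $Z_k$. For $z>z'$ in that interval, (A6) gives
$$g_k(z)-g_k(z')\ge2\int_{z'}^z\!\int S^2(y)f_Y(y)f_W(y-u)\,dy\,du\ge\kappa(z-z')/2.$$
Both $g_k(Z_k)$ and $Z_k$ have mean zero. It follows that every bounded nondecreasing $f$ satisfies
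$$E\{g_k(Z_k)f(Z_k)\}\ge\kappa E\{Z_kf(Z_k)\}/2.\tag{A8}$$

Take $f(z)=\mathrm{sgn}(z)\min(|z|,b_k)$. By (2), (3), (A3) and (A8), $\kappa\Psi_k^2/2\le3\eta_k\Psi_k$. Thus $\eta_k\ge\kappa\Psi_k/6$, and Lemma 3 proves (i).

Part (ii) is Lemma 4 with $s_0=1$, the candidates being $X_{(k)}$ and its $p-s$ copies.

For (iii), take $f=\mathrm{sgn}$ in (A8). Then (A2) and (4) give
$$\tau_k^0\ge E|g_k|\ge\kappa E|Z_k|/2\ge\kappa\delta^{1/2}\Psi_k/2.$$
If $\tau_k^0>48r_n$, then $\tau_k>6r_n$ by (A2). Such a covariate is selected on the event used in the proof of Theorem 1. ∎
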